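# Differentiable Top-$k$ Operator beyond Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The top-$k$ operation is usually made differentiable by adding a regularizer to a linear program, which trades bias for smoothness. We show that this method can be far from optimal, whichever regularizer is used. We consider scores that are linear in an $N$-dimensional query, as in attention, and measure a relaxation by its bias times the Lipschitz constant of its output. We construct $2^{O(\sqrt N)}$ keys on which a new operator has product $O(\log^2N)$, while every regularizer that does not depend on the query has product $\Omega(\sqrt N)$. For $k>1$ the keys are repeated. The exponent is sharp: for all keys and all norms, some regularizer is within a factor $O(\sqrt N)$ of the best relaxation. The new operator is a random walk on a tree and has a non-symmetric Jacobian. On an explicit family of keys it can be sampled in polynomial time and still gains a polynomial factor. We also study the largest Jacobian entry. In that measure, regularization loses a factor linear in the sequence length for top-$k$ decoding with fixed $k$, and bounded VC dimension does not guarantee a good relaxation of any kind.

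## 1 Introduction

Nearest neighbor classifiers, beam search and sparse attention all select the $k$ best of $n$ scored items. The selection is piecewise constant in the scores, so training by gradient descent requires a relaxation. Xie et al. (2020) write top-$k$ as an optimal transport problem and add an entropy term, which gives the SOFT top-$k$ operator. They observe that the strength of this term trades bias against smoothness.

Many alternatives change the regularizer, change the linear program, or add noise to the scores. Almost all of them share one property with SOFT: the output is the gradient of a potential. Backpropagation does not need this property. We ask whether it has a cost. Is the best trade-off always attained by some regularizer?

There are reasons to expect so. When the $n$ scores are unconstrained and their changes are measured in the maximum norm, softmax is optimal among all relaxations of top-$1$, up to a constant (Epasto et al., 2020). In online convex optimization, a suitable regularizer is nearly optimal in every geometry (Srebro et al., 2011).

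We show that the answer is no, and we determine the largest possible loss up to logarithms. Let the scores be inner products of a query in $\mathbb R^N$ with fixed keys. The *price* of a relaxation is its worst-case loss in score times the Lipschitz constant of the averaged key that it outputs. In Section 2 we introduce the RECORD operator and construct keys on which its price is $O(\log^2N)$. On the same keys, every relaxation whose output is a gradient has price $\Omega(\sqrt N)$. There are $2^{O(\sqrt N)}$ distinct keys, each repeated $k$ times, and a change of query is measured by the largest change of a score. Conversely, regularization never loses more than a factor $O(\sqrt N)$.

In Section 3 we give explicit keys for which RECORD can be sampled in polynomial time and gains a factor $\Omega(N^{1/10}/\log^2N)$.

The next two sections measure smoothness by the largest Jacobian entry. In Section 4 we select the $k$ best binary sequences of length $T$. A closed-form sorted operator has price at most $1$, and every regularizer has price $\Omega(T-\lceil\log_2k\rceil)$. In Section 5 we give keys of bounded VC dimension on which every relaxation of top-$1$ has a large price. Thus our upper bounds do not follow from low statistical complexity.

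**Notations.** Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants, and $e_i$ is a standard basis vector. The dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$. The $j$-th largest entry of $s$ is $s_{(j)}$. The binary tree of depth $T$ has nodes $v\in\{\pm1\}^t$ for $0\le t\le T$. We write $|v|=t$ for the depth, $v_{<t}$ for the first $t-1$ symbols, $v+$ and $v-$ for the children, and $u\preceq v$ if $u$ is a prefix of $v$. A *softmax choice* picks an option with probability proportional to the exponential of its value.

## 2 RECORD Top-$k$ Operator

### 2.1 Problem Statement

Fix keys $z_1,\dots,z_n\in\mathbb R^N$, not necessarily distinct. A query $x\in\mathbb R^N$ gives scores $s_i=\langle x,z_i\rangle$. Let $h(x)$ be the mean of the $k$ largest scores. An *operator* is a map
$$A:\mathbb R^N\to\mathcal P_k=\Big\{a\in[0,1/k]^n:\ \sum_ia_i=1\Big\},$$
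so that $kA(x)$ is a relaxed indicator vector. Its *output* is $f(x)=\sum_iA_i(x)z_i$. Given a norm on queries, define
$$\delta(A)=\sup_x\big[h(x)-\langle x,f(x)\rangle\big],\qquad L(A)=\sup_{x\ne x'}\frac{\|f(x)-f(x')\|_*}{\|x-x'\|}.$$
We call $\delta(A)$ the *bias* and $\delta(A)L(A)$ the *price*. The price is infinite if either factor is.

Replacing $A(x)$ by $A(x/\epsilon)$ multiplies $\delta$ by $\epsilon$ and divides $L$ by $\epsilon$. The price therefore describes the whole trade-off curve. A Lipschitz operator can be made infinitely differentiable by convolution with a narrow bump. This does not increase $L$ and increases $\delta$ by an arbitrarily small amount.

Our default norm is the *score norm* $\|x\|=\max_i|\langle x,z_i\rangle|$. For this norm,
$$\|f(x)-f(x')\|_*\le\|A(x)-A(x')\|_1,\tag{1}$$
so stable weights give a stable output.

An operator is *regularized* if
$$A(x)\in\arg\max_{a\in\mathcal P_k}\ \sum_ia_i\langle x,z_i\rangle-\Psi(a)$$
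for some $\Psi:\mathcal P_k\to\mathbb R\cup\{+\infty\}$ that is not identically infinite. The function $\Psi$ may be nonconvex and may depend on the keys, but not on $x$. Up to the sign of the scores, SOFT is the case where $\Psi$ is a multiple of $\sum_i[ka_i\log(ka_i)+(1-ka_i)\log(1-ka_i)]$. Regularized programs with auxiliary variables, such as transport plans, take this form once those variables are optimized out.

The optimal value $\phi(x)$ of this program is convex, and $f(x)$ is a subgradient of it. Hence $f=\nabla\phi$ whenever $f$ is continuous.

### 2.2 Limits of Smoothing by Regularization

Our lower bounds for regularizers use only that the output is a gradient. The following is a form of the classical link between smooth potentials and martingales (Pisier, 1975).

**Proposition 1.** *Assign a query $d_v$ with $\|d_v\|\le b$ to each node of depth less than $T$. For uniform $w\in\{\pm1\}^T$, let $M=\sum_{t=1}^Tw_td_{w_{<t}}$, and suppose $a=\mathbb Eh(M)>0$. Then every operator whose output is a gradient has price at least $a^2/(7b^2T)$.*

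*Proof.* Let $f=\nabla\phi$, with $\delta$ and $L$ finite, and put $\psi(t)=\mathbb E\phi(tM)$. We have
$$|\phi(x+d)-\phi(x)-\langle d,f(x)\rangle|\le L\|d\|^2/2.$$
Apply this to each increment of $tM$. The linear terms have mean zero, so $|\psi(t)-\phi(0)|\le Lt^2b^2T/2$.

On the other hand, $\psi'(t)=\mathbb E\langle M,f(tM)\rangle\ge a-\delta/t$. Integrating from $t$ to $2t$ gives
$$ta-\delta\log2\ \le\ \psi(2t)-\psi(t)\ \le\ \tfrac52Lt^2b^2T .$$
This forces $L>0$. Taking $t=a/(5Lb^2T)$ gives $\delta L\ge a^2/(10b^2T\log2)$, and $10\log 2<7$. ∎

### 2.3 Smoothing by Local Decisions

We first define the new operator for an arbitrary score $F$ on the nodes of the binary tree of depth $T$. Put
$$B(v)=\max_{u\preceq v}F(u),\qquad Q(v)=\max_{w\succeq v}B(w).$$
Thus $B(v)$ is the best score seen on the way to $v$, and $Q(v)$ is the best score still attainable. Both are hard maxima.

> **Algorithm 1: RECORD**
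>
> 1. Start at the root.
> 2. At a node $v$ with $|v|<T$, make a softmax choice among stopping, moving to $v+$ and moving to $v-$. Their values are $B(v)$, $Q(v+)$ and $Q(v-)$. Repeat until the walk stops. At depth $T$ it always stops.
> 3. If the walk stopped at $v$, return a prefix $u\preceq v$ by a softmax choice with values $F(u)$.

Let $\pi(F)$ be the law of the returned node. Call $v$ a *record* if $F(v)>F(u)$ for every proper prefix $u$ of $v$. The root is a record. The *record tree* $R(F)$ is the set of all prefixes of records. Its size controls both bias and smoothness.

**Theorem 1.** *Let $H(F)=\log|R(F)|+\log(T+1)+5$. For every $F$,*
$$\max_vF(v)-\sum_v\pi_v(F)F(v)\le H(F).$$
*Along every piecewise linear path $(F_\theta)_{\theta\in[0,1]}$, for all but finitely many $\theta$,*
$$\Big\|\frac{d}{d\theta}\pi(F_\theta)\Big\|_1\le2H(F_\theta)\Big\|\frac{dF_\theta}{d\theta}\Big\|_\infty .$$

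The proof is in Appendix A. No gap between scores is needed, and exponentially many nodes may be nearly optimal.

### 2.4 Separation from Every Regularizer

We now choose keys with two properties. Every query has a small record tree, yet a martingale of bounded steps can lead to every leaf.

Give each node $v$ with $|v|<T$ a sign vector $\sigma_v\in\{\pm1\}^N$. For each node $v$, define a center $y_v$ and $2N$ keys:
$$y_v=\frac1N\sum_{t=1}^{|v|}v_t\,\sigma_{v_{<t}},\qquad z_{v,i,\pm}=y_v\pm\Big(1-\frac{|v|}T\Big)e_i\quad(1\le i\le N).\tag{2}$$
The best score among the keys of $v$ is
$$F_x(v)=\langle x,y_v\rangle+\Big(1-\frac{|v|}T\Big)\|x\|_\infty .\tag{3}$$
Each step down the tree costs $\|x\|_\infty/T$. For random signs, no query can recover this cost along many edges at once.

The *RECORD top-$k$ operator* draws $u$ from $\pi(F_x)$, then makes a softmax choice among the $2N$ keys of $u$ according to their scores. For $k=1$, $A(x)$ is the law of the chosen key. For larger $k$, we repeat each key $k$ times and divide its probability equally among the copies.

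**Theorem 2.** *Let $N\ge32$, $k\ge1$ and $T=\lfloor\sqrt{N/32}\rfloor$. There are sign vectors for which the keys (2), each repeated $k$ times, have the following properties in the score norm.*

1. *RECORD has bias at most $3\log N+6$, and for all queries $x,x'$,*
$$\|A(x)-A(x')\|_1\le(4\log N+11)\,\|x-x'\|.$$
*In particular, its price is $O(\log^2N)$.*
2. *Every regularized operator, and more generally every operator whose output is a gradient, has price at least $\sqrt N/2000$.*

By (1), the upper bound holds in the stronger sense of stability and the lower bound in the weaker one. RECORD keeps the whole indicator vector stable, while a regularizer cannot keep even the averaged key stable.

The exponent $1/2$ cannot be improved.

**Theorem 3.** *Fix any keys in $\mathbb R^N$, any $k$ and any norm. If some operator has price $\lambda$, then some regularized operator with convex $\Psi$ has price at most $C\sqrt N\,\lambda$.*

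Both proofs are in Appendix A. Together they show that the largest factor lost by regularization in dimension $N$ lies between $c\sqrt N/\log^2N$ and $C\sqrt N$.

## 3 Efficient Implementation

The signs in Theorem 2 are random, and the keys are too many to enumerate. An error-correcting code removes both problems, at the cost of a smaller exponent. We count real arithmetic, exponentials and random draws as unit operations.

Given $T\ge1$, let $q$ be the power of two with $16T^5<q\le32T^5$, and let $N=q^2$. Number the nodes of depth less than $T$ from $1$ to $2^T-1$ in breadth-first order. Let $p_v$ be the polynomial over $\mathbb F_q$ whose coefficients are the binary digits of the number of $v$. These polynomials are distinct and have degree less than $T$. With $\operatorname{Tr}$ the trace from $\mathbb F_q$ to $\mathbb F_2$, put
$$\sigma_v(\alpha,\beta)=(-1)^{\operatorname{Tr}(\beta\,p_v(\alpha))},\qquad(\alpha,\beta)\in\mathbb F_q^2.\tag{4}$$

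**Theorem 4.** *Take the keys (2) with the signs (4), each repeated $k$ times, and use the score norm. Then RECORD has bias $O(\log N)$, and its weights are $O(\log N)$-Lipschitz in $\ell_1$. A key can be sampled from it in time polynomial in $N$. Every regularized operator has price at least $N^{1/10}/350$.*

The proof is in Appendix B. The two passes work as follows.

**Forward Pass.** The parent of a record has a sign vector that is correlated with $x$. List decoding finds all such vectors, and hence the record tree. This gives every value $Q(v)$ that the walk needs. The sampled key is an unbiased estimate of $f(x)$.

**Backward Pass.** Let $\omega$ be the list of choices made, and let $P_x(\omega)$ be its probability. For a loss $\ell(\omega)$ and almost every $x$,
$$\nabla_x\mathbb E\ell(\omega)=\mathbb E\big[\ell(\omega)\nabla_x\log P_x(\omega)\big].$$
Every value used in a choice is the score of a key that the forward pass identifies, so its gradient is that key. The proof of Theorem 1 gives $\|\nabla_x\log P_x(\omega)\|_*\le2\log(1/P_x(\omega))$. For $|\ell|\le1$, the one-sample gradient estimate therefore has expected dual norm $O(\log N)$.

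## 4 Sorted Top-$k$ for Sequence Decoding

A gap also appears without designed keys. Consider selecting the $k$ best binary sequences of length $T$, which is the problem that beam search approximates. The query has one real coordinate $x_v$ for each nonempty prefix $v$, and a sequence $w$ has score $s_w=\sum_{v\preceq w}x_v$. Its key is the indicator vector of its prefixes. The output $f_v(x)$ is then the total weight of the sequences that begin with $v$.

We use the $\ell_1$ norm on queries, so that $L$ is the largest absolute entry of the Jacobian of $f$.

Number the $n=2^T$ sequences lexicographically. Let $\mathbf 1_{\le i}$ be the indicator vector of the first $i$ of them. For $\epsilon>0$, assign sequence $i$ to rank $j$ with weight
$$\Gamma_{ij}=\frac{(s+\epsilon\mathbf 1_{\le i})_{(j)}-(s+\epsilon\mathbf 1_{\le i-1})_{(j)}}{\epsilon}.\tag{5}$$
That is, we raise the scores by $\epsilon$ one at a time and note how the sorted list moves. This is the discrete gradient of Itoh and Abe (1988), applied to the order statistics.

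**Theorem 5.** *In this setting the following hold.*

1. *The matrix $\Gamma$ is doubly stochastic, and $\Gamma_{ij}>0$ implies $|s_i-s_{(j)}|\le\epsilon$.*
2. *For each prefix $v$ and rank $j$, the weight $\sum_{i\succeq v}\Gamma_{ij}$ is $(1/\epsilon)$-Lipschitz in $x$.*
3. *The operator $A_i=\frac1k\sum_{j\le k}\Gamma_{ij}$ has price at most $1$. Every regularized operator has price at least $(T-\lceil\log_2k\rceil)/28$.*

*Proof.* Order statistics are monotone, so $\Gamma\ge0$. Each column telescopes to $1$. Each row sums to $1$ because raising one score by $\epsilon$ raises the sum of all order statistics by $\epsilon$.

Suppose $\Gamma_{ij}>0$, and raise the $i$-th score continuously. The $j$-th order statistic moves, so at some moment it equals the moving score. Both $s_i$ and $s_{(j)}$ lie below this common value by at most $\epsilon$. This proves part 1.

The sequences that begin with $v$ form an interval $(a,b]$. Their total weight at rank $j$ is
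$$\big[(s+\epsilon\mathbf 1_{\le b})_{(j)}-(s+\epsilon\mathbf 1_{\le a})_{(j)}\big]/\epsilon .$$
Raising one coordinate of $x$ by $\eta$ raises each of these two order statistics by an amount in $[0,\eta]$. Their difference changes by at most $\eta$, which proves part 2.

Parts 1 and 2 give $\delta(A)\le\epsilon$ and $L(A)\le1/\epsilon$. For the lower bound, we may assume $T'=T-\lceil\log_2k\rceil\ge1$. Apply Proposition 1 at depth $T'$ with $d_v=e_{v+}-e_{v-}$ and $b=2$. At least $k$ sequences extend $w$, and each has score $T'$ under the query $M$. Hence $a\ge T'$. ∎

Part 1 shows that $\Gamma$ is the exact sorting permutation when all gaps exceed $\epsilon$. Evaluating (5) takes time polynomial in $2^T$, which is the size of the input here.

## 5 Nearest Neighbors on Graphs

Keep the $\ell_1$ norm, let $k=1$, and let the keys be distinct vectors in $\{0,1\}^N$. Let $d$ be their VC dimension, the largest number of coordinates on which they show all patterns. Then
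$$\frac d{8\pi}\ \le\ \text{best price}\ \le\ d\log(N+1).\tag{6}$$
The lower bound is Lemma 2 in Appendix A, applied to the vectors $e_j/\sqrt d$ on such a set of coordinates. For the upper bound, softmax has $L\le1$ and bias at most $\log n$, and $n\le(N+1)^d$ by the Sauer–Shelah lemma.

The keys of Section 4 have $d=1$ and attain the lower end of (6), up to a constant. One might expect this to happen always, once regularization is dropped. It fails for nearest neighbor selection on a graph that is only locally a tree.

**Theorem 6.** *For infinitely many $N$, there are keys in $\{0,1\}^N$ of VC dimension at most $15$ on which every operator, for $k=1$ and the $\ell_1$ norm, has price at least $c\log N/\log\log N$.*

The proof is in Appendix C. It shows that a good operator would give each vertex a short list of nearby centers, one of which appears on the lists of all its neighbors. A finite graph of large degree and girth has no such lists.

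## 6 Related Work

Regularized relaxations of selection include sparsemax (Martins and Astudillo, 2016), transport-based sorting (Cuturi et al., 2019), SOFT (Xie et al., 2020) and sparse top-$k$ (Sander et al., 2023). Perturbed optimizers (Berthet et al., 2020) and smoothed dynamic programs (Mensch and Blondel, 2018; Vivier-Ardisson et al., 2026) also output gradients, so Proposition 1 applies to them. Samakhoana and Grimmer (2025) characterize the optimal smoothings of support functions in Euclidean norms. Their comparison is among smooth convex potentials.

The closest work is by Epasto et al. (2020), whose notions of bias and weight stability we use. For unconstrained scores and the pair of norms $(\ell_\infty,\ell_1)$, they show that the best product has order $\log n$. For other pairs, their piecewise linear rule improves on softmax by a factor of order $\log n$. That rule also has a non-symmetric Jacobian, but it is compared with one regularizer. Theorem 2 compares with all regularizers, and its gap is polynomial in the dimension.

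The connection between regularizers, martingales and online learning is due to Pisier (1975) and Srebro et al. (2011). The tree in Theorem 5 is a mistake tree in the sense of Littlestone (1988). James (1978) and Pisier and Xu (1987) construct spaces in which independent sums behave much better than martingales. Our separation requires such a difference, but Theorem 6 shows that good behavior of independent sums, which VC classes have, does not produce a good operator.

Dwork and Feldman (2018) give private predictors for thresholds, a class with deep mistake trees. This is a precursor of Theorem 5. Dagan and Feldman (2020) give stable learners for all VC classes, with an error allowance that grows with the sample. Our bias must be bounded over all queries.

Several ingredients have earlier sources. Kaplan et al. (2020) use an exponentially weighted walk down a tree for private learning. The cost per level in (3) resembles the bias term in sequential decoding (Fano, 1963). The code (4) and its decoding follow Sudan et al. (2001). The obstruction in Theorem 6 is related to the failure of property A for graphs of large girth (Willett, 2011).

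## 7 Discussion

**The cost of a potential.** In the usual smoothed dynamic program, every tie adds a bonus to the value passed up the tree, and the bonuses accumulate with depth. Proposition 1 shows that no potential avoids this. RECORD passes hard maxima up the tree and smooths only the decisions on the way down. Its cost is the entropy of the decisions that it actually makes.

**When regularization is enough.** Suppose the norm is Euclidean and the set of outputs has diameter $D$. A quadratic regularizer then has price at most $D^2/2$, and every operator has price at least $D^2/(8\pi)$ by (8) below. A large gap therefore needs a non-Euclidean measure, such as the largest score change or the largest Jacobian entry.

**Limitations.** The keys in Theorems 2 and 4 are designed, and the constants make the gain asymptotic. We make no empirical claim about trained models. A factor $\log^2N$ remains between Theorems 2 and 3. Theorem 3 controls the output only, and we do not know whether the gap can exceed $\sqrt N$ when the regularized operator must also have stable weights.

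## References

- Berthet, Q., Blondel, M., Teboul, O., Cuturi, M., Vert, J.-P., and Bach, F. Learning with differentiable perturbed optimizers. *NeurIPS*, 2020.
- Cuturi, M., Teboul, O., and Vert, J.-P. Differentiable ranking and sorting using optimal transport. *NeurIPS*, 2019.
- Dagan, Y. and Feldman, V. PAC learning with stable and private predictions. *COLT*, 2020.
- Dwork, C. and Feldman, V. Privacy-preserving prediction. *COLT*, 2018.
- Epasto, A., Mahdian, M., Mirrokni, V., and Zampetakis, M. Optimal approximation–smoothness tradeoffs for soft-max functions. arXiv:2010.11450, 2020.
- Erdős, P. and Sachs, H. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle*, 1963.
- Fano, R. A heuristic discussion of probabilistic decoding. *IEEE Trans. Inf. Theory*, 1963.
- Guruswami, V. and Sudan, M. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Inf. Theory*, 1999.
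- Itoh, T. and Abe, K. Hamiltonian-conserving discrete canonical equations based on variational difference quotients. *J. Comput. Phys.*, 1988.
- James, R. C. Nonreflexive spaces of type 2. *Israel J. Math.*, 1978.
- Kaplan, H., Ligett, K., Mansour, Y., Naor, M., and Stemmer, U. Privately learning thresholds: closing the exponential gap. *COLT*, 2020.
- Littlestone, N. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- Martins, A. and Astudillo, R. From softmax to sparsemax. *ICML*, 2016.
- Mensch, A. and Blondel, M. Differentiable dynamic programming for structured prediction and attention. *ICML*, 2018.
- Pisier, G. Martingales with values in uniformly convex spaces. *Israel J. Math.*, 1975.
- Pisier, G. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.
- Pisier, G. and Xu, Q. Random series in the real interpolation spaces between the spaces $v_p$. *Geometrical Aspects of Functional Analysis*, 1987.
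- Samakhoana, T. and Grimmer, B. The optimal smoothings of sublinear functions and convex cones. arXiv:2508.06681, 2025.
- Sander, M., Puigcerver, J., Djolonga, J., Peyré, G., and Blondel, M. Fast, differentiable and sparse top-$k$: a convex analysis perspective. *ICML*, 2023.
- Srebro, N., Sridharan, K., and Tewari, A. On the universality of online mirror descent. arXiv:1107.4080, 2011.
- Sudan, M., Trevisan, L., and Vadhan, S. Pseudorandom generators without the XOR lemma. *J. Comput. Syst. Sci.*, 2001.
- Vivier-Ardisson, G., Sander, M., Parmentier, A., and Blondel, M. Differentiable knapsack and top-$k$ operators via dynamic programming. arXiv:2601.21775, 2026.
- Willett, R. Property A and graphs with large girth. *J. Topol. Anal.*, 2011.
- Xie, Y., Dai, H., Chen, M., Dai, B., Zhao, T., Zha, H., Wei, W., and Pfister, T. Differentiable top-$k$ operator with optimal transport. arXiv:2002.06504, 2020.

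## A Theoretical Guarantees

### A.1 Proof of Theorem 1

An outcome $\omega=(v,u)$ consists of the stopping node and the returned node. Its probability $P(\omega)$ is a product of softmax probabilities. We bound the entropy of $P$, and then bound the bias and the derivative by that entropy.

**Entropy.** Write $R=R(F)$. If $w\notin R$, then neither $w$ nor any descendant of $w$ is a record. So $B$ is constant on the subtree of $w$, and all options at $w$ have the same value. The walk therefore stops at $w$ with probability at least $1/3$.

Let $J(v)$ be the number of prefixes of $v$ outside $R$. The previous paragraph gives $\mathbb EJ\le3$. Define
$$\tilde P(v,u)=\frac{3^{-J(v)-1}}{|R|\,(T+1)} .$$
At most $2^j|R|$ nodes have $J(v)=j$, each has at most $T+1$ prefixes, and $\sum_{j\ge0}2^j3^{-j-1}=1$. So $\tilde P$ has total mass at most $1$. Gibbs' inequality gives
$$\mathbb E\log\frac1{P(\omega)}\le\mathbb E\log\frac1{\tilde P(\omega)}\le\log|R|+\log(T+1)+4\log3\le H(F).\tag{7}$$

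**Bias.** A softmax probability is at most the exponential of the chosen value minus the largest value. The largest value at a node $w$ is $Q(w)$. Hence:

- a move from $w$ to $w'$ has probability at most $e^{Q(w')-Q(w)}$;
- stopping at $v$ has probability at most $e^{B(v)-Q(v)}$, including at depth $T$, where $B=Q$;
- returning $u$ has probability at most $e^{F(u)-B(v)}$.

At the root, $Q=\max F$. The product telescopes to $P(v,u)\le e^{F(u)-\max F}$. Taking logarithms and expectations, (7) gives the bias bound.

**Smoothness.** Along the path, all values of $F$, $B$ and $Q$ are piecewise linear in $\theta$. Away from their breakpoints, their slopes are at most $\eta=\|dF_\theta/d\theta\|_\infty$ in absolute value. A softmax choice with values $a_i$ and probabilities $\rho_i$ satisfies
$$\Big|\frac{d\log\rho_i}{d\theta}\Big|=\Big|\sum_{j\ne i}\rho_j(\dot a_i-\dot a_j)\Big|\le2\eta(1-\rho_i)\le2\eta\log\frac1{\rho_i}.$$
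Summing over the choices in $\omega$ gives $|\dot P(\omega)|\le2\eta P(\omega)\log(1/P(\omega))$. By (7), $\|\dot P\|_1\le2\eta H(F_\theta)$. Since $\pi$ is a marginal of $P$, it satisfies the same bound. ∎

### A.2 Proof of Theorem 2

Write $\bar v$ for the parent of $v$. Let $\chi(v,w)=w_{|v|+1}$ if $v$ is a proper prefix of $w$, and $\chi(v,w)=0$ otherwise.

**Lemma 1.** *If $T\ge1$ and $N\ge32T^2$, there are sign vectors with the following properties.*

*(a) For every prefix-closed set $R$ with $m\ge N$ non-root nodes,*
$$\Big\|\sum_{v\in R,\ |v|\ge1}(y_v-y_{\bar v})\Big\|_1\le\frac mT .$$

*(b) For all nodes $v,w$ with $|v|<T$, we have $|\langle\sigma_v,y_w\rangle-\chi(v,w)|\le1/2$.*

*Proof.* Choose all signs independently and uniformly.

The sum in (a) equals $\frac1N\sum_wc_w\sigma_w$, where $c_w\in\{0,\pm1\}$ and at most $m$ of the $c_w$ are nonzero. If (a) fails for $R$, then $\sum_wc_w\langle\xi,\sigma_w\rangle>mN/T$ for some $\xi\in\{\pm1\}^N$. For fixed $R$ and $\xi$, Hoeffding's inequality bounds the probability of this by $e^{-mN/(2T^2)}\le e^{-16m}$.

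A prefix-closed set is determined by listing, in breadth-first order, which children of each node it contains. So there are at most $4^{m+1}$ choices of $R$. Thus (a) fails with probability at most $\sum_{m\ge N}2^N4^{m+1}e^{-16m}<0.01$.

For (b), condition on $\sigma_v$. The difference is $1/N$ times a sum of at most $TN$ independent signs. It exceeds $1/2$ in absolute value with probability at most $2e^{-N/(8T)}\le2e^{-4T}$. There are fewer than $2^{2T+1}$ pairs, so (b) fails with probability at most $4^{T+1}e^{-4T}<0.3$. ∎

Fix such signs. Repeating the keys changes neither $h$, nor the score norm, nor the $\ell_1$ distances between the weights of RECORD. The arguments below therefore apply for every $k$.

**Every record tree is small.** Fix $x$, and suppose that $R=R(F_x)$ has $m\ge1$ edges. Every leaf of $R$ is a record. Adding the root-to-leaf paths one at a time partitions the edges of $R$ into downward paths, each ending at a leaf.

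For such a path from $u$ to $v$, we have $F_x(v)>F_x(u)$. By (3),
$$\langle x,y_v-y_u\rangle>\frac{|v|-|u|}T\,\|x\|_\infty .$$
Summing over the paths gives
$$\Big\langle x,\sum_{v\in R,\ |v|\ge1}(y_v-y_{\bar v})\Big\rangle>\frac mT\,\|x\|_\infty .$$
By (a) and Hölder's inequality, this forces $m<N$. Hence $|R(F_x)|\le N$ and $H(F_x)\le2\log N+5$ for every $x$.

**Part 1.** The final softmax choice among $2N$ keys adds at most $\log(2N)$ to the bias in Theorem 1. The total is at most $3\log N+6$.

Let the query move along the segment from $x$ to $x'$. Each node value (3) is a maximum of scores, so it is piecewise linear with slope at most $\|x-x'\|$ in absolute value. Integrating Theorem 1 gives
$$\|\pi(F_x)-\pi(F_{x'})\|_1\le(4\log N+10)\|x-x'\|.$$
Softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$, so the final choice adds at most $\|x-x'\|$.

**Part 2.** By (b) and (2), $\|\sigma_v\|\le3/2+1=5/2$. Take $d_v=\sigma_v$ in Proposition 1. For a leaf $w$, the center $y_w$ is a key. So (b) gives
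$$h(M)\ge\langle M,y_w\rangle=\sum_{t=1}^Tw_t\langle\sigma_{w_{<t}},y_w\rangle\ge T/2 .$$
The price is therefore at least $T/175$. Since $T\ge\sqrt{N/128}$, this is at least $\sqrt N/2000$. ∎

### A.3 Proof of Theorem 3

We first prove a lower bound that holds for all operators.

**Lemma 2.** *Suppose that some operator has price $\lambda$. Let $\sum_j\|u_j\|^2\le1$, and let $G=\sum_jg_ju_j$ with independent standard Gaussians $g_j$. Then $\mathbb Eh(G)\le2\sqrt\lambda$.*

*Proof.* Fix $t>0$. Since $g_j$ is independent of $G-g_ju_j$,
$$\mathbb Eh(G)-\frac\delta t\le\mathbb E\langle G,f(tG)\rangle=\sum_j\mathbb E\,g_j\big\langle u_j,\,f(tG)-f(tG-tg_ju_j)\big\rangle\le tL .$$
Optimize over $t$. ∎

Let $K=\{\sum_ia_iz_i:a\in\mathcal P_k\}$, so that $h$ is the support function of $K$. Let $D$ be the diameter of $K$ in $\|\cdot\|_*$. We may assume $D>0$. Some unit vector $u$ has $h(u)+h(-u)=D$, and then $\mathbb Eh(g_1u)=D/\sqrt{2\pi}$. Lemma 2 gives
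$$D^2\le8\pi\lambda.\tag{8}$$

We use two classical results (see Pisier, 1989).

*John's theorem.* After a linear change of coordinates, $\|x\|_2\le\|x\|$ for all $x$. Moreover, $I=\sum_jc_ju_ju_j^\top$ for some vectors with $\|u_j\|=1$ and weights $c_j\ge0$ with $\sum_jc_j=N$.

*Sudakov's inequality.* Let $W=\mathbb Eh(g)$ for a standard Gaussian vector $g$. For each $r>0$, there are points $y_1,\dots,y_m\in K$ with $\log m\le CW^2/r^2$ such that every point of $K$ is within Euclidean distance $r$ of one of them.

Make John's change of coordinates on the queries and the dual change on the keys. Then $\|y\|_*\le\|y\|_2$. Lemma 2, applied to the vectors $\sqrt{c_j/N}\,u_j$, gives $W\le2\sqrt{N\lambda}$.

Take $r^2=DW$ in Sudakov's inequality, and define
$$\Phi(y)=\min_\mu\Big\{D^2\sum_j\mu_j\log(m\mu_j)+\frac12\Big\|y-\sum_j\mu_jy_j\Big\|_2^2\Big\},$$
where $\mu$ ranges over probability vectors. On $K$ we have
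$$0\le\Phi\le D^2\log m+r^2/2\le CDW.$$

Let $y,y'$ have minimizers $\mu,\mu'$ and residuals $\zeta=y-\sum_j\mu_jy_j$ and $\zeta'=y'-\sum_j\mu'_jy_j$. Then
$$\|y-y'\|_*^2\le2D^2\|\mu-\mu'\|_1^2+2\|\zeta-\zeta'\|_2^2 .$$
Negative entropy is $1$-strongly convex in $\ell_1$ on the simplex. Using $\theta\mu+(1-\theta)\mu'$ as a candidate at $\theta y+(1-\theta)y'$ therefore gives
$$\Phi(\theta y+(1-\theta)y')\le\theta\Phi(y)+(1-\theta)\Phi(y')-\tfrac14\theta(1-\theta)\|y-y'\|_*^2 .$$
So $\Phi$ is $\frac12$-strongly convex in $\|\cdot\|_*$.

Use the regularizer $\Psi(a)=\Phi(\sum_ia_iz_i)$. Its output is the maximizer of $\langle x,y\rangle-\Phi(y)$ over $K$. Strong convexity gives $L\le2$. Comparison with a maximizer of $\langle x,y\rangle$ gives $\delta\le\max_K\Phi$. By (8) and the bound on $W$, the price is at most $C\sqrt N\,\lambda$. ∎

## B Explicit Keys

We prove Theorem 4.

**Lower bound.** For $v\ne w$, the quantity $\langle\sigma_v,\sigma_w\rangle/N$ is the fraction of $\alpha$ with $p_v(\alpha)=p_w(\alpha)$. This is at most $T/q$. Since $T^2/q\le1/2$, property (b) of Lemma 1 holds. Part 2 of Theorem 2 used only (b), so every regularized operator has price at least $T/175$. Finally, $N\le1024\,T^{10}$ gives $T\ge N^{1/10}/2$.

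**Finding the records.** We use the following theorem of Guruswami and Sudan (1999). Given $m$ distinct points of $\mathbb F_q^2$ and $1\le T<q$, one can list all polynomials of degree at most $T$ whose graphs contain more than $\sqrt{Tm}$ of the points, in time polynomial in $m$ and $q$.

If $x=0$, the root is the only record. Positive scaling does not change the records, so assume $\|x\|_\infty=1$. If a child of $v$ is a record, then (3) gives $|\langle x,\sigma_v\rangle|/N>1/T$. Define
$$\hat x_\alpha(\gamma)=\frac1q\sum_\beta x(\alpha,\beta)(-1)^{\operatorname{Tr}(\beta\gamma)},\qquad E=\Big\{(\alpha,\gamma):|\hat x_\alpha(\gamma)|>\frac1{2T}\Big\}.$$
Parseval's identity gives $\sum_\gamma\hat x_\alpha(\gamma)^2\le1$, so $|E|\le4T^2q$. Also,
$$\frac{\langle x,\sigma_v\rangle}N=\frac1q\sum_\alpha\hat x_\alpha(p_v(\alpha)),$$
and each $|\hat x_\alpha(\gamma)|$ is at most $1$. Hence the graph of $p_v$ contains more than $q/(2T)$ points of $E$.

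Since $q>16T^5$, we have $q/(2T)>\sqrt{T|E|}$. The decoder therefore lists the parents of all non-root records in polynomial time. We find the records by testing the children of the listed nodes.

**Conclusion.** In particular, $|R(F_x)|\le N^{O(1)}$ for every $x$. The bias and Lipschitz bounds follow from Theorem 1 as in Appendix A.2.

It remains to compute $Q$. If $Q(v)>B(v)$, then a shallowest descendant of $v$ with score $Q(v)$ is a record. So $Q(v)$ is the maximum of $B(v)$ and the scores of the records below $v$. Every step of the walk thus takes polynomial time. ∎

## C Graphs of Large Girth

We prove Theorem 6. Let $r=2\rho+1\ge3$ be an odd integer and $\Delta=8r+3$. By Erdős and Sachs (1963), there is a $\Delta$-regular graph of girth greater than $10r$ with $n\le\Delta^{Cr}$ vertices. Write $d(\cdot,\cdot)$ for its distance and $\mathcal B(v,t)$ for its balls. Balls of radius $4r$ are trees.

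For each ordered pair of adjacent vertices, put
$$S_{uu'}=\{w:\ d(w,u)<d(w,u')\le r\}.$$
This is $\mathcal B(u,r-1)$ with the branch through $u'$ removed. Take one coordinate for each such set and one for each singleton. The key of a vertex $w$ indicates which sets contain $w$. Then $N=n(\Delta+1)$, so $r\ge c\log N/\log\log N$.

**VC dimension.** Suppose the keys show all patterns on $m=16$ of the sets. None of these sets is a singleton, and they have a common vertex $w_0$. So they all lie in the tree $\mathcal B(w_0,2r)$, where tree distances equal graph distances.

Consider the smallest subtree containing their $m$ defining edges. Call a vertex of it special if it is an endpoint of a defining edge or a branch point. There are at most $4m$ special vertices. The subtree splits into at most $8m$ pieces: the special vertices and the interiors of the paths between them.

For $w$ in the ball, let $t$ be its distance to the subtree, and let $p$ be the position of its nearest point along the piece containing that point. On a fixed piece, the condition $d(w,u)<d(w,u')$ is constant, and $d(w,u')$ equals $t\pm p$ plus a constant. So each set is either empty there or given by a threshold on $t+p$ or on $t-p$.

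Each piece thus yields at most $(m+1)^2$ patterns, and the vertices outside the ball yield one more. This is a contradiction, since $8\cdot16\cdot17^2+1<2^{16}$.

**Reduction to scores.** Suppose an operator has price at most $3r/400$. Rescale it so that $\delta\le r/10$ and $L\le3/40$. Its weights form a probability measure on the vertices, and its output lists the measures of our sets.

Let $Z$ be the subspace of queries whose scores all vanish, and let $g$ be a standard Gaussian vector in $Z$. The operators $x\mapsto\mathbb EA(x+tg)$ satisfy the same bounds on $\delta$ and $L$. By the Arzelà–Ascoli theorem, they converge along a sequence $t\to\infty$. For each $z\in Z$, the total variation distance between the laws of $tg$ and $tg+z$ tends to zero. So the limit is invariant under $Z$, and we may assume that $A$ depends only on the scores.

Because of the singletons, every function on the vertices is a score vector. Let $\mu_v$ be the measure returned for the scores
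$$F_v(w)=\max\{r-d(v,w),\,0\}.$$
For adjacent $v,v'$ we have $F_v-F_{v'}=\mathbf 1_{S_{vv'}}-\mathbf 1_{S_{v'v}}$. Hence each of our sets $S$ satisfies
$$|\mu_v(S)-\mu_{v'}(S)|\le2L\le3/20.\tag{9}$$
The bias bound and Markov's inequality give
$$\mu_v(\mathcal B(v,\rho))\ge4/5.\tag{10}$$

**Counting centers.** Define $b(u,v)=\min_{u'}\mu_v(S_{uu'})$, where $u'$ ranges over the neighbors of $u$. We need two facts.

First, every $v$ has some $u$ with $b(u,v)\ge2/5$. Take for $u$ a weighted centroid of the tree $\mathcal B(v,\rho)$, so that each branch at $u$ holds at most half of the mass of this ball. The ball lies inside $\mathcal B(u,r-1)$, so the claim follows from (10).

Second, every $v$ has at most $8r+1$ vertices $u$ with $b(u,v)\ge1/4$, all within distance $2r$. Indeed, (10) forces $\mathcal B(u,r-1)$ to meet $\mathcal B(v,\rho)$, which gives the distance bound. For $u\ne v$, let $u'$ be the neighbor of $u$ toward $v$. The sets $S_{uu'}$ are disjoint for distinct $u$ at the same distance from $v$. So each distance contributes at most four vertices.

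Now let $U_u=\{v:b(u,v)\ge2/5\}$, and let $U_u^+$ consist of $U_u$ and its neighbors. By (9), $b(u,v)\ge1/4$ for all $v\in U_u^+$. So $U_u^+$ lies in the tree $\mathcal B(u,2r)$. At least $(\Delta-1)|U_u|$ edges meet $U_u$, and they form a forest on $U_u^+$. Hence $|U_u^+|\ge(\Delta-1)|U_u|$.

Summing over $u$ and using the two facts,
$$(8r+2)\,n\ \le\ (\Delta-1)\sum_u|U_u|\ \le\ \sum_u|U_u^+|\ \le\ (8r+1)\,n .$$
This is a contradiction. Every operator therefore has price greater than $3r/400$, which is at least $c\log N/\log\log N$. ∎
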